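# The Price of Locality in XML Schema Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm *i*Local of Bex, Neven and Vansummeren infers XML Schema Definitions (XSDs) that are $k$-local: the type of an element depends only on the last $k$ labels of its path. We ask how many types this restriction costs when the target is not local. For a target with $m\ge2$ types and a sufficiently large corpus, the minimized output of *i*Local has at most $(k+1)^m-k^m$ types, and this number is attained for all $m$ and $k$. Our main result is that most of these types, but not all, are avoidable. For fixed $m$, the smallest local XSD that contains the target and is at least as precise as every $k$-local XSD containing it has $\Theta(k\log^{m-2}k)$ types in the worst case. Context size $(1+\varepsilon)k$ achieves this bound for every fixed $\varepsilon>0$, and no larger context improves its order. The lower bound holds for single occurrence targets. The upper bound is constructed from the target, and uses unions of its content models, which need not be single occurrence.

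## 1. INTRODUCTION

XSDs cannot in general be learned from positive examples. Bex, Neven and Vansummeren [2] therefore restrict attention to $k$-local XSDs with single occurrence content models, and show that their algorithm *i*Local recovers every such target from a sufficiently large corpus. They bound its output by $O(n^k)$ types, for $n$ element names, and apply the algorithm Minimize to remove redundant ones. They leave the choice of $k$ open and suggest trying increasing values.

For some simple targets, no value of $k$ is right. Figure 1 describes catalogs of freely nested sections. An `unpriced` section contains no `offer` at any depth, and an `anonymous` section contains no `supplier` at any depth.

```
t0  -> (group[t0]  + unpriced[t1]  + anonymous[t2]  + offer[t0] + supplier[t0])*
t1  -> (group[t1]  + unpriced[t1]  + anonymous[t12] + supplier[t1])*
t2  -> (group[t2]  + unpriced[t12] + anonymous[t2]  + offer[t2])*
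t12 -> (group[t12] + unpriced[t12] + anonymous[t12])*
```

**Figure 1: A non-local XSD with two prohibitions.**

Given enough data, *i*Local learns to enforce both prohibitions for $k$ levels. The minimized result has $\Theta(k^2)$ types, which record the distances to the nearest `unpriced` and `anonymous` ancestors. Yet nothing is lost if a prohibition is enforced for more than $k$ levels, so exact distances seem wasteful. One might hope to replace them by a single shared depth counter modulo $k$, but such a counter is not local. How many types does a local XSD really need to do as well as *i*Local? For Figure 1, the answer turns out to be $\Theta(k\log k)$.

**Setting.** Call an XSD *$k$-precise* for a target $D$ if it accepts all documents of $D$ and is contained in every $k$-local XSD that does so. Such an XSD is at least as good as the result of any inference method that returns a $k$-local XSD covering the target. For $\ell\ge k$, let $\sigma_D(k,\ell)$ be the least number of types of an $\ell$-local, $k$-precise XSD. We write $\sigma_D(k,\infty)$ when any finite context size is allowed. Without the locality requirement, the target itself would do, so these numbers measure the price of locality.

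**Contributions.** Consider targets with a fixed number $m\ge2$ of types.

- We show that the minimized limit of *i*Local has exactly $(k+1)^m-k^m$ types in the worst case, with no dependence on the number of element names. This is also the worst case of $\sigma_D(k,k)$.
- We construct, from any target and for any fixed $\varepsilon>0$, a $k$-precise XSD with context size $\lceil(1+\varepsilon)k\rceil$ and $O(k\log^{m-2}k)$ types. It is single occurrence if the unions of content models that it uses can be written as single occurrence expressions.
- We prove a matching lower bound, for a single occurrence target and all context sizes. Likewise, the version of Figure 1 with $d$ prohibitions has $\sigma(k,k)=\Theta(k^d)$ and $\sigma(k,\infty)=\Theta(k\log^{d-1}k)$.
- We deduce that $\sigma_D(k,\infty)=k^{1+o(1)}$ for every target that is not equivalent to a local XSD.

**Outline.** Sections 2 and 3 cover related work and background. Section 4 analyzes *i*Local. Section 5 gives the construction and Section 6 the lower bounds. Section 7 lists open problems.

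## 2. RELATED WORK

**Schema inference and approximation.** The completeness theorem of [2] concerns $k$-local targets only. The practical prevalence of locality was observed by Martens et al. [11], and suffix-based schemas reappear in BonXai [10]. Gelade et al. [9] study optimal approximations of regular tree languages by XSDs, without a locality requirement. The least $k$-local approximation in Section 3 is the XSD analogue of the least $k$-testable language of García and Vidal [7]. Crespi Reghizzi and San Pietro [3] make regular languages local by enlarging the alphabet, which is not possible when the documents are given. We know of no earlier bounds on $\sigma_D(k,\ell)$ that exploit $\ell>k$.

**Sliding windows.** Ganardi et al. [5, 6] show that membership of a sliding window in a regular left ideal can be maintained in logarithmic space. For a fixed target, their theorem already implies that the count in Section 4 is polynomial in $k$. Our lists of breaks are a form of their path summaries. Section 4 adds the exact worst case, and Section 5 brings the exponent down to $1+o(1)$.

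Windows whose length may vary between $k$ and $(1+\varepsilon)k$ are studied by Ben Basat, Einziger and Friedman [1]. Their summing algorithms use a position counter modulo a block length, which locality forbids. Storing older information more coarsely is the idea behind the exponential histograms of Datar et al. [4]. We use a related rounding, with precision dictated by the next younger entry.

**Definite automata.** Automata whose state depends on a bounded suffix of the input were studied by Perles, Rabin and Shamir [14]. The distance between states in Section 6 is known from hyper-minimization [8] and is also used in [6]. Our contribution there is the recursive counting argument based on it.

## 3. BACKGROUND

**XML Schema Definitions.** We use the model of [2]. An XSD $D=(T,\rho,\tau)$ has a finite set $T$ of types, a regular expression $\rho(t)$ for each type $t$, and a type $\tau(t,a)$ for each element name $a$ in $\rho(t)$. As in Definition 1 of [2], expressions need not be deterministic. We fix a start type $r$ and write $\mathcal F(D)$ for the XML fragments of type $r$. An expression in which no name occurs twice is a *SORE*.

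We write $t\cdot a$ for $\tau(t,a)$ and extend this partial action to words. For $X\subseteq T$, the set $X\cdot w$ consists of the defined values $t\cdot w$ with $t\in X$. We put $L(X)=\bigcup_{t\in X}L(\rho(t))$.

A path $p$ is *valid* if $r\cdot p$ is defined. A fragment belongs to $\mathcal F(D)$ iff each of its paths $p$ is valid and each string of children below $p$ belongs to $L(\rho(r\cdot p))$ [2, Proposition 1].

Let $\mathrm{doc}(p)$ be the fragment consisting of the single branch $p$. If $\mathrm{doc}(p)\in\mathcal F(D)$, then

$$\mathrm{doc}(pv)\in\mathcal F(D)\iff \mathrm{doc}(v)\text{ has type }r\cdot p.\tag{1}$$

An XSD is *trim* if every type is reached by a valid path and has at least one fragment. In a trim XSD, the strings that occur below a valid path $p$ in accepted documents are exactly those of $L(\rho(r\cdot p))$. An XSD that accepts some document can be trimmed without adding types. A *target* is a trim XSD with $m\ge2$ types.

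**Locality.** Let $w|_k$ be the suffix of $w$ of length $k$, or $w$ itself if it is shorter. For $k\ge1$, an XSD is *$k$-local* if $r\cdot p=r\cdot q$ for all valid $p,q$ with $p|_k=q|_k$. It is *local* if it is $k$-local for some $k$.

To treat short paths uniformly, we introduce a root marker $\#$ with $t\cdot\#=r$ for all $t$. For a target $D$, define

$$S_k(q):=T\cdot(\#q)|_k=\{r\cdot p\mid p\text{ valid},\ p|_k=q|_k\}.$$

The equality holds because every type is reachable.

**Definition 1.** The *hull* $H_k$ of $D$ has the types $p|_k$ for valid $p$, and its start type is the empty path. Type $u$ has content language $L(S_k(u))$, and a name $a$ occurring in this language leads to type $(ua)|_k$.

**Proposition 1.** *The hull is $k$-local, contains $D$, and is contained in every $k$-local XSD that contains $D$. Hence $E$ is $k$-precise iff $\mathcal F(D)\subseteq\mathcal F(E)\subseteq\mathcal F(H_k)$.*

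*Proof.* A valid path $q$ of $H_k$ reaches the type $q|_k$, and $r\cdot p\in S_k(p)$ for every valid path $p$ of $D$. This gives the first two claims.

Let $E$ be $k$-local and contain $D$, and let $q$ be valid in both $H_k$ and $E$. Each $t\in S_k(q)$ equals $r\cdot p$ for some $p$ with $p|_k=q|_k$. As $D$ is trim, $p$ is valid in $E$ and its content language there includes $L(\rho(t))$. By locality, the same holds for $q$. So the content language of $q$ in $E$ includes $L(S_k(q))$. In particular, every extension $qa$ that is valid in $H_k$ is valid in $E$. Induction on $q$ finishes the proof. □

**Breaks.** For a word $w$ over the element names and $\#$, we have

$$T=T\cdot w|_0\ \supseteq\ T\cdot w|_1\ \supseteq\ T\cdot w|_2\ \supseteq\cdots.$$

A *break* of $w$ is a number $1\le x\le|w|$ with $T\cdot w|_x\ne T\cdot w|_{x-1}$. Intuitively, the $x$-th last label rules out a type that the later labels still allow. Every word has at most $m$ breaks. The *height* $h$ of $D$ is the largest number of breaks of a word $w$ with $T\cdot w\ne\emptyset$. Thus $1\le h\le m-1$.

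There are at most $m^m$ sequences $T\supsetneq X_1\supsetneq\dots\supsetneq X_j\neq\emptyset$, including the empty one. Indeed, such a sequence is determined by how many of the $X_i$ contain each type.

**Two families of targets.** Call a target *tame* if $L(T\cdot w)$ is definable by a SORE whenever $T\cdot w\neq\emptyset$.

The target $P_d$, for $d\ge1$, generalizes Figure 1. Its types are the subsets $t\subseteq\{1,\dots,d\}$, its start type is $\emptyset$, and

$$\rho(t)=\Big(c+a_1+\dots+a_d+\sum_{i\notin t}b_i\Big)^*.$$

The name $a_i$ adds $i$ to the type, and the other names leave the type unchanged. Each nonempty set $T\cdot w$ is a subcube of $\{0,1\}^d$, so the height is at most $d$. The language $L(T\cdot w)$ is the content language of the least element of this subcube, so $P_d$ is tame.

The target $W_m$ has types $0,\dots,m-1$ and start type $0$. Its names are $g$ and one name $e_X$ for each nonempty $X\subseteq T$. We set

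$$\rho(t)=\Big(g+\sum_{X\ni t}e_X\Big)?,\qquad t\cdot g=(t+1)\bmod m,\qquad t\cdot e_X=t\ \text{ for } t\in X.$$

Unions of these content models are again optional disjunctions of names, so $W_m$ is tame.

## 4. THE LIMIT OF *i*LOCAL

The algorithm *i*Local creates a type $p|_k$ for each path $p$ in the corpus. It collects the strings of children seen at that type in a single occurrence automaton (SOA). This records their first names, last names and adjacent pairs of names, and whether the empty string occurs. The procedure ToSore then converts the SOA into a SORE.

We assume that ToSore is deterministic and uses exactly the names of its input. Its output contains the language of the SOA, and equals that language if it is definable by a SORE. Moreover, the SOA of a sufficiently large sample of a SORE language accepts exactly that language [2, Propositions 2 and 3].

For fixed $k$ there are finitely many possible types and SOA edges, so some finite corpus from $\mathcal F(D)$ exhibits all that can occur. On every larger corpus from $\mathcal F(D)$, *i*Local returns the same XSD $I_k$, its *limit*. This XSD has the types and transitions of $H_k$. Its content model at $u$ depends only on $S_k(u)$ and includes $L(S_k(u))$. For tame targets, $I_k$ is equivalent to $H_k$.

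Minimize [2, 12] merges types with equal sets of fragments until no two such types remain. It does not change the fragments accepted below any path, so its result on $I_k$ is still $k$-local.

**Theorem 1.** *Let $D$ be a target with $m$ types and height $h$. Both $\sigma_D(k,k)$ and the number of types of $\mathrm{Minimize}(I_k)$ are at most*

$$\min\{(k+1)^m-k^m,\ m^mk^h\}.$$

*For $D=W_m$, both equal $(k+1)^m-k^m$ for every $k\ge1$.*

*Proof.* Give the type $u$ the *profile* $(S_1(u),\dots,S_k(u))$. Its last component determines the content model of $u$, in both $H_k$ and $I_k$. The type reached from $u$ by $a$ has the profile

$$(T\cdot a,\ S_1(u)\cdot a,\ \dots,\ S_{k-1}(u)\cdot a).$$

Types with equal profiles are therefore equivalent, and identifying them gives an equivalent $k$-local XSD.

A profile is a sequence $X_1\supseteq\dots\supseteq X_k\ne\emptyset$. It is specified by giving, for each type of $D$, the number of sets that contain it. At least one of these numbers must be $k$, which leaves $(k+1)^m-k^m$ possibilities. A profile is also specified by at most $h$ breaks in $\{1,\dots,k\}$ and their sets, which gives the bound $m^mk^h$.

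Now let $D=W_m$, and let $E$ be any XSD equivalent to $H_k$. For each sequence $X_1\supseteq\dots\supseteq X_k\ne\emptyset$, choose $t\in X_k$ and put $p=g^te_{X_k}\cdots e_{X_1}$. Then $\mathrm{doc}(p)\in\mathcal F(D)$ and $S_k(p\,e_T^{\,k-j})=X_j$ for $1\le j\le k$. Hence

$$\mathrm{doc}(p\,e_T^{\,k-j}e_{\{i\}})\in\mathcal F(E)\iff i\in X_j.$$

By (1), the type of $p$ in $E$ determines the sequence. So $E$ has at least $(k+1)^m-k^m$ types. This applies to $\mathrm{Minimize}(I_k)$ and, by Proposition 1, to every $k$-local, $k$-precise XSD. □

## 5. SMALLER LOCAL XSDs

The types of Section 4 store every break exactly. We now store estimates, called *stamps*. The gap between two consecutive stamps is kept with a precision proportional to the younger one. The rounding applied to a stamp never depends on older entries, and this preserves locality.

**The algorithm.** Fix an integer $B\ge4m$. Let $\pi(y)$ be the largest power of two that is at most $\max(1,y/B)$. A *list* is a sequence of entries $(X,y)$, youngest first, where $X\subseteq T$ and $y$ is a stamp.

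**Algorithm 1** Step

**Input:** a list $(X_1,y_1),\dots,(X_j,y_j)$ and a letter $a$
**Output:** the updated list

1. Form the list $(T\cdot a,1),(X_1\cdot a,y_1+1),\dots,(X_j\cdot a,y_j+1)$.
2. Simultaneously delete each entry whose set equals that of the preceding entry. The first entry is compared with $T$.
3. Rename the remaining entries $(X_1,y_1),\dots,(X_{j'},y_{j'})$.
4. For $i=1,\dots,j'-1$ in this order, let $\delta$ be the least nonnegative integer with $y_{i+1}+\delta\equiv y_i\pmod{\pi(y_i)}$, and add $\delta$ to each of $y_{i+1},\dots,y_{j'}$.

We call $\delta$ in line 4 a *shift caused by entry $i$*. Let $\mathrm{list}(w)$ be the result of applying Step to the letters of $w$ in turn, starting from the empty list.

Stamps never decrease. Also, what happens to an entry depends only on that entry and the ones before it. This gives the following prefix property.

**(P)** If $\Lambda$ is a prefix of $\Lambda'$, then $\mathrm{Step}(\Lambda,a)$ is a prefix of $\mathrm{Step}(\Lambda',a)$. The additional entries come from the entries of $\Lambda'$ beyond $\Lambda$.

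**Lemma 1.** *Let $x_1<\dots<x_j$ be the breaks of $w$.*

- *(a) $\mathrm{list}(w)$ has $j$ entries $(X_i,y_i)$. Entry $i$ was created by the $x_i$-th last letter, and $X_i=T\cdot w|_{x_i}$.*
- *(b) For each $n$, the entries with $x_i\le n$ form $\mathrm{list}(w|_n)$.*
- *(c) If $i<i'$, then $y_i\le y_{i'}$ and $y_{i'}\equiv y_i\pmod{\pi(y_i)}$.*
- *(d) $x_i\le y_i\le(1+4m/B)\,x_i$.*

*Proof.* (a) We have $T\cdot(wa)|_{x+1}=(T\cdot w|_x)\cdot a$. So for $x\ge1$, the number $x+1$ is a break of $wa$ iff $x$ is a break of $w$ whose set and preceding set have different images under $a$. The number $1$ is a break of $wa$ iff $T\cdot a\ne T$. These are the tests in line 2.

(b) Write $w=uv$ with $v=w|_n$. The empty list is a prefix of $\mathrm{list}(u)$. Now apply (P) to each letter of $v$.

(c) Every line preserves the order of the stamps. Iteration $i$ of line 4 makes $y_{i+1}-y_i$ divisible by $\pi(y_i)$, and later iterations change neither stamp. Since $\pi(y_i)$ divides $\pi(y_{i+1})$, the congruence extends to all $i'>i$.

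(d) Shifts are nonnegative, which gives the lower bound.

For the upper bound, we first show that an entry causes a nonzero shift only in a step in which its $\pi$-value increases. A new entry has $\pi$-value $1$ and causes the shift $0$. Consider any other entry at its turn in line 4. Its stamp now has its final value for this step. The entry and its current successor have received equal additions during the step, so their difference is what it was in the previous list. By (c), this difference is divisible by the entry's previous $\pi$-value. If that value is unchanged, then $\delta=0$.

We now use induction on the break $x$, for all words simultaneously. Let $e$ be the entry of break $x$. It belongs to the lists of the last $x$ prefixes of $w$. Its stamp is $x$ plus the shifts caused by entries created after it.

Let $f$ be such an entry, and suppose it belongs to $x_f\ge1$ of these lists. In the last of them, its break is $x_f<x$. By induction and $B\geq 4m$, its stamp there is at most $2x_f$, and so are its earlier stamps.

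Each nonzero shift caused by $f$ is less than its $\pi$-value at that moment. These $\pi$-values are distinct powers of two. Each exceeds $1$ and is therefore at most $2x_f/B$. So the shifts caused by $f$ add up to at most $4x_f/B$.

Every list has at most $m$ entries, so $\sum_f x_f\le mx$. The stamp of $e$ is thus at most $x+4mx/B$. □

**Theorem 2.** *Let $D$ be a target with $m$ types and height $h$. Let $k<\ell\le2k$ and $B=\lceil 4mk/(\ell-k)\rceil$. Then*

$$\sigma_D(k,\ell)\le m^m\,\ell\,\big(B(2+\log_2\ell)\big)^{h-1}.$$

*If $D$ is tame, a single occurrence XSD satisfies this bound.*

*Proof.* Note that $B\ge4m$ and $(1+4m/B)k\le\ell$. Let $\mathrm{state}(w)$ be the prefix of $\mathrm{list}(w)$ formed by the entries with stamp at most $\ell$. By (P), and because stamps never decrease, $\mathrm{state}(wa)$ is obtained from $\mathrm{Step}(\mathrm{state}(w),a)$ by dropping the entries with stamp above $\ell$.

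For a list $\Lambda$, let $Z(\Lambda)$ be its last set, or $T$ if $\Lambda$ is empty. By Lemma 1(d), the entry of every break $x\le k$ belongs to $\mathrm{state}(w)$. Hence

$$T\cdot w\ \subseteq\ Z(\mathrm{state}(w))\ \subseteq\ T\cdot w|_k.\tag{2}$$

Define an XSD $E$ with start type $\mathrm{state}(\#)$. A type $\Lambda$ has content language $L(Z(\Lambda))$. A name $a$ occurs in this language iff $Z(\Lambda)\cdot a\ne\emptyset$, and it then leads to the updated state. Every set in the updated state includes $Z(\Lambda)\cdot a$, so no empty set ever arises. We keep only reachable types. A valid path $p$ of $E$ thus has type $\mathrm{state}(\#p)$. If $D$ is tame, all content languages are definable by SOREs.

*Precision.* By (2), the set $Z(\mathrm{state}(\#p))$ is included in $S_k(p)$, and it contains $r\cdot p$ whenever $p$ is valid in $D$. Induction along paths gives $\mathcal F(D)\subseteq\mathcal F(E)\subseteq\mathcal F(H_k)$.

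*Locality.* By Lemma 1(d), all entries of $\mathrm{state}(\#p)$ have breaks at most $\ell$. By Lemma 1(b), the state depends only on $(\#p)|_\ell$, and hence only on $p|_\ell$.

*Size.* A type has $j\le h$ entries, since they correspond to the breaks of a suffix $v$ with $T\cdot v\ne\emptyset$. There are at most $m^m$ choices for its sequence of sets. If $j\ge1$, there are at most $\ell$ choices for $y_j$. Given $y_{i+1}$, we count the choices for $y_i$:

- Fewer than $2B$ values have $\pi(y_i)=1$.
- If $\pi(y_i)=2^b$ with $1\le b\le\log_2\ell$, then $y_i\in[2^bB,2^{b+1}B)$. Lemma 1(c) fixes $y_i$ modulo $2^b$, which leaves at most $B$ values.

So each of the remaining stamps, of which there are at most $h-1$, has at most $B(2+\log_2\ell)$ possible values. □

## 6. LOWER BOUNDS

We show that every logarithmic factor in Theorem 2 is needed in the worst case. The argument must cover local XSDs of arbitrary structure and arbitrarily large context size. We begin by isolating the relevant feature of Figure 1.

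**Definition 2.** A target *has $d$ prohibitions* if there are distinct names $c,a_1,\dots,a_d$, forming an alphabet $\Gamma$, and names $b_1,\dots,b_d$ such that for all $i$ and all $w\in\Gamma^*$:

1. $\mathrm{doc}(w)\in\mathcal F(D)$;
2. $T\cdot a_iwb_i=\emptyset$;
3. if $a_i$ does not occur in $w$, then $\mathrm{doc}(pwb_i)\in\mathcal F(D)$ for some path $p$.

The target $P_d$ has $d$ prohibitions, with $p$ empty. The target $W_m$ has $m-1$: take $c=e_T$, $a_i=e_{T-\{i\}}$, $b_i=e_{\{i\}}$ and $p=g^i$.

**Definition 3.** A *$(d,k,\ell)$-timer* is a finite nonempty set $Q$ with a total action of $\Gamma=\{c,a_1,\dots,a_d\}$ and subsets $A_1,\dots,A_d\subseteq Q$, such that for all $q\in Q$ and $w\in\Gamma^*$:

- (T1) if $|w|\ge\ell$, then $q\cdot w$ does not depend on $q$;
- (T2) if $a_i$ occurs in $w|_k$, then $q\cdot w\in A_i$;
- (T3) if $|w|\ge\ell$ and $a_i$ does not occur in $w|_\ell$, then $q\cdot w\notin A_i$.

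**Lemma 2.** *If $D$ has $d$ prohibitions and $E$ is $\ell$-local and $k$-precise for $D$, then some set of types of $E$ forms a $(d,k,\ell)$-timer.*

*Proof.* Let $r_E$ be the start type of $E$, and let $Q=\{r_E\cdot v\mid v\in\Gamma^*\}$. The action is total by condition 1, and locality gives (T1). Let $A_i$ consist of the types in $Q$ that reject $\mathrm{doc}(b_i)$.

If $v\in\Gamma^*$ and $a_i$ occurs in $v|_k$, then $S_k(v)\cdot b_i=\emptyset$ by condition 2. So $H_k$ rejects $\mathrm{doc}(vb_i)$, and hence so does $E$. By (1), $r_E\cdot v\in A_i$. This gives (T2).

For (T3), let $v=w|_\ell$. By condition 3, $E$ accepts $\mathrm{doc}(pvb_i)$ for some $p$. So $\mathrm{doc}(b_i)$ has type $r_E\cdot pv$, which equals $q\cdot w$ by locality. □

**Distance.** In a timer, let $\Delta(q,q')$ be the least $n\ge0$ such that $q\cdot w=q'\cdot w$ for all words $w$ of length $n$. By (T1), $\Delta\le\ell$. Directly from the definition,

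$$\Delta(q,q'')\le\max\{\Delta(q,q'),\Delta(q',q'')\},\tag{3}$$

$$\Delta(q\cdot w,\,q'\cdot w)\le\max\{\Delta(q,q')-|w|,\ 0\}.\tag{4}$$

As in every ultrametric, (3) is an equality when the two distances on its right differ.

The *rest state* $o$ is the common value of $q\cdot c^\ell$ for $q\in Q$. It satisfies $o\cdot c=o$ and belongs to no $A_i$.

The idea of the next lemma is to cut the input into blocks of length $n$. The block that moves $o$ farthest masks all earlier blocks, so a state's distance from $o$ reveals $n$. This block can then play the role of $c$ in a smaller timer.

Let $f_d(k)$ be the number of tuples $(n_1,\dots,n_d)$ of integers $n_i\ge2$ with $n_1\cdots n_d\le k$. Thus $f_0(k)=1$ for $k\ge1$.

**Lemma 3.** *In every $(d,k,\ell)$-timer with $k\ge1$, the set $R=\{o\cdot wc\mid w\in\Gamma^*\}$ has at least $f_d(k)$ elements.*

*Proof.* We use induction on $d$. For $d=0$, we have $o\in R$. For $d\ge1$, put

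$$\alpha(n)=\max_i\ \Delta(o,\ o\cdot a_ic^{n-1})\qquad(1\le n\le k).$$

By (T2), $o\cdot a_ic^{n-1}\in A_i$, so $\alpha(n)>0$. By (4) and $o\cdot c=o$, the function $\alpha$ is strictly decreasing.

Fix $2\le n\le k$. Write $u_i=a_ic^{n-1}$, and choose $j$ with $\Delta(o,o\cdot u_j)=\alpha(n)$. Define a new action on $Q$ in which $u_j$ plays the role of $c$, and the words $u_i$ with $i\ne j$ play the roles of the other letters. With the sets $A_i$ for $i\ne j$, this is a $(d-1,\lfloor k/n\rfloor,\ell)$-timer. Indeed, each new letter consists of $n$ old letters, and $a_i$ occurs only in $u_i$.

The new rest state is $o\cdot u_j^\ell$. By induction, the set

$$R_n=\{o\cdot u_j^\ell\,w\,u_j\mid w\in\{u_1,\dots,u_d\}^*\}$$

has at least $f_{d-1}(\lfloor k/n\rfloor)$ elements. Since $u_j$ ends in $c$, we have $R_n\subseteq R$.

We claim that every state of $R_n$ has distance exactly $\alpha(n)$ from $o$. Suppose that $\Delta(o,q)\le\alpha(n)$. By (4),

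$$\Delta(o\cdot u_i,\ q\cdot u_i)<\alpha(n)\qquad\text{for every }i.$$

By (3), it follows that $\Delta(o,q\cdot u_i)\le\alpha(n)$, with equality for $i=j$. Starting at $q=o$ and applying this block by block proves the claim.

The values $\alpha(n)$ are distinct, so the sets $R_n$ are pairwise disjoint. Therefore

$$|R|\ \ge\ \sum_{n=2}^k f_{d-1}(\lfloor k/n\rfloor)\ =\ f_d(k).\qquad\square$$

**Theorem 3.** *Let $D$ be a target with $d\ge1$ prohibitions.*

*(a) If $k\ge4^d$, then*

$$\sigma_D(k,\infty)\ \ge\ \frac k2\Big(\frac{\ln k}{2d}\Big)^{d-1}.$$

*(b) If $\ell\ge k$ and $\mu:=k/(\ell-k+1)>2d$, then*

$$\sigma_D(k,\ell)\ \ge\ \lfloor k/2\rfloor\,(\mu/2-d)^{d-1}.$$

*Proof.* (a) By Lemmas 2 and 3, it suffices to bound $f_d(k)$. Choose $n_1,\dots,n_{d-1}$ in $[2,k^{1/d}]$, and let $N$ be their product. As $k/N\ge k^{1/d}\ge4$, there are $\lfloor k/N\rfloor-1\ge k/(2N)$ choices for $n_d$. Summing over $n_1,\dots,n_{d-1}$ gives the bound, because

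$$\sum_{2\le n\le k^{1/d}}\frac1n\ \ge\ \ln\frac{k^{1/d}}2\ \ge\ \frac{\ln k}{2d}.$$

(b) Take the timer of Lemma 2 and put $s=\ell-k$. For $1\le n\le k$, let $\beta(n)=\Delta(o,o\cdot a_1c^{n-1})$. After reading $c^{k-n}$, exactly one of these two states is in $A_1$, so $\beta(n)>k-n$. By (4), $\beta$ is strictly decreasing.

Choose $1\le n\le k/2$ and distinct multiples $x_2,\dots,x_d$ of $s+1$ in the interval $(k/2+s,\,k]$. This interval contains at least $\mu/2-2$ such multiples, so there are at least $\lfloor k/2\rfloor(\mu/2-d)^{d-1}$ choices. Let $w$ be the word of length $k$ whose $n$-th last letter is $a_1$, whose $x_i$-th last letter is $a_i$ for $i\ge2$, and whose other letters are $c$. We show that $o\cdot w$ determines the choice.

The word $w$ ends in $c^sa_1c^{n-1}$. By (4) and $\Delta\le\ell$,

$$\Delta(o\cdot w,\ o\cdot a_1c^{n-1})\le\ell-s-n=k-n<\beta(n).$$

Hence $\Delta(o,o\cdot w)=\beta(n)$, which determines $n$.

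If two choices have $x_i<x_i'$, append $c^{k-x_i}$ to both words. The first then leads into $A_i$ by (T2). In the second, the only $a_i$ is at position at least $k+s+1>\ell$ from the end, so it leads outside $A_i$ by (T3). The two states were therefore distinct. □

**The resulting bounds.** We combine Theorems 1–3, noting that $\sigma_D(k,\ell)$ is nonincreasing in $\ell$.

**Corollary 1.** *Fix $\varepsilon>0$ and $d\ge1$. Let $D$ be a fixed target with $d$ prohibitions and height at most $d$, such as $P_d$ or $W_{d+1}$. Then*

$$\sigma_D(k,k)=\Theta(k^d)\qquad\text{and}\qquad\sigma_D(k,\ell)=\Theta(k\log^{d-1}k),$$

*the latter uniformly for $(1+\varepsilon)k\le\ell\le\infty$. For $\ell$ in the same range and fixed $m\ge2$, the maximum of $\sigma_D(k,\ell)$ over all targets with $m$ types is $\Theta(k\log^{m-2}k)$.*

Since $P_d$ and $W_m$ are tame, their bounds remain the same if only single occurrence XSDs are admitted. For these targets, being $k$-precise also means exactly lying between the target and the limit of *i*Local.

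Finally, a linear number of types is needed for every non-local target. The proof is Moore's partition refinement argument [13].

**Corollary 2.** *If a target $D$ with $m$ types is not equivalent to any local XSD, then $\sigma_D(k,\infty)>k-m$. Hence both $\sigma_D(k,2k)$ and $\sigma_D(k,\infty)$ are $k^{1+o(1)}$.*

*Proof.* Suppose a local, $k$-precise XSD has at most $k-m$ types. Trim it to obtain an equivalent XSD $E$ with start type $r_E$. If $p$ is valid in $D$ and $|p|<k$, then $S_k(p)=\{r\cdot p\}$. By Proposition 1 and trimness, $D$ and $E$ have the same content language at every such $p$.

Consider the types of $D$ and $E$ together, of which there are at most $k$. Let $t\sim_0t'$ if they have the same content language. Let $t\sim_{j+1}t'$ if $t\sim_0t'$ and $t\cdot a\sim_jt'\cdot a$ for every name $a$ in that language. Each relation refines the previous one, and once two consecutive relations agree, all later ones do. So the sequence is constant from $\sim_{k-1}$ on.

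By the first paragraph, $r\sim_{k-1}r_E$. Hence $r\sim_jr_E$ for all $j$, and $\mathcal F(D)=\mathcal F(E)$, a contradiction. The upper bounds follow from Theorem 2. □

## 7. CONCLUSIONS

In *i*Local, one parameter fixes both how far constraints are enforced and when they are forgotten. Separating the two by any constant factor greater than one lowers the worst-case number of types from $\Theta(k^{m-1})$ to $\Theta(k\log^{m-2}k)$, for fixed $m$. No method that outputs local XSDs of the same precision can improve on this order.

Three questions remain open.

- For $k<\ell\le2k$ and the targets of Corollary 1, our bounds place $\sigma_D(k,\ell)$ between $\Omega(k\mu^{d-1})$ and $O(k\mu^{d-1}\log^{d-1}k)$. We have not determined the logarithmic factor in general when $\ell-k=o(k)$.
- Corollary 2 determines the growth for each non-local target up to logarithmic factors. We do not know whether it is always $\Theta(k\log^ek)$ for an integer $e$.
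- Theorem 2 starts from an XSD. It would be useful to infer comparably small schemas directly from an incomplete corpus.

## 8. REFERENCES

[1] R. Ben Basat, G. Einziger, and R. Friedman. Give me some slack: efficient network measurements. arXiv:1703.01166, 2017.

[2] G. J. Bex, F. Neven, and S. Vansummeren. Inferring XML Schema Definitions from XML data. In *VLDB*, pages 998–1009, 2007.

[3] S. Crespi Reghizzi and P. San Pietro. From regular to strictly locally testable languages. arXiv:1108.3626, 2011.

[4] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31(6), 2002.

[5] M. Ganardi, D. Hucke, D. König, M. Lohrey, and K. Mamouras. Automata theory on sliding windows. In *STACS*, 2018. arXiv:1702.04376.

[6] M. Ganardi, D. Hucke, M. Lohrey, K. Mamouras, and T. Starikovskaya. Regular languages in the sliding window model. arXiv:2402.13385, 2024.

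[7] P. García and E. Vidal. Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 12(9):920–925, 1990.

[8] P. Gawrychowski and A. Jeż. Hyper-minimisation made efficient. In *MFCS*, 2009.

[9] W. Gelade, T. Idziaszek, W. Martens, and F. Neven. Simplifying XML Schema: single-type approximations of regular tree languages. In *PODS*, 2010.

[10] W. Martens, F. Neven, M. Niewerth, and T. Schwentick. BonXai: combining the simplicity of DTD with the expressiveness of XML Schema. *ACM TODS*, 42(3), 2017.

[11] W. Martens, F. Neven, T. Schwentick, and G. J. Bex. Expressiveness and complexity of XML Schema. *ACM TODS*, 31(3):770–813, 2006.

[12] W. Martens and J. Niehren. On the minimization of XML Schemas and tree automata for unranked trees. *J. Comput. Syst. Sci.*, 73(4):550–583, 2007.

[13] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press, 1956.

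[14] M. Perles, M. O. Rabin, and E. Shamir. The theory of definite automata. *IEEE Trans. Electronic Computers*, EC-12(3), 1963.
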